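# Pruning POMDP Cross-Sums at Logarithmic Cost in the Number of Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a faster exact algorithm for the cross-sum step of the dynamic programming update for partially observable Markov decision processes. Given $k$ sets with at most $n$ vectors each and $m$ vectors in all, the algorithm of Feng and Zilberstein finds the $N$ useful vectors by solving $O(Nm)$ linear programs with $O(m)$ constraints. For any fixed number $d$ of states, we find them deterministically in time $O((m+N)\,n^{\lfloor (d-1)/2\rfloor}\log m)$, with no general position assumption. The cost per vector thus falls from quadratic to logarithmic in the number $k$ of observations. Under the Strong Exponential Time Hypothesis, a factor $n^{\Omega(d)}$ is unavoidable for any algorithm whose cost per vector grows as $k^{1-\varepsilon}$ or less.

## 1 INTRODUCTION

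In a partially observable Markov decision process (POMDP), an agent chooses actions from noisy evidence about a hidden state. Exact planning methods repeatedly update a value function stored as a set of vectors. Each update combines one vector set per observation into a cross-sum, and then prunes the combinations that are never best. A rich sensor makes this step expensive even when there are few states.

Incremental pruning (Zhang & Liu 1996; Cassandra, Littman, & Zhang 1997) avoids listing the whole cross-sum. Feng and Zilberstein (2004) made the size of its linear programs (LPs) independent of the size of the output. Later work accelerated the maximization over actions (Feng & Zilberstein 2005) and generated LP constraints and variables on demand (Walraven & Spaan 2017; Hansen & Bowman 2020).

The same computation is studied in geometry as vertex enumeration for Minkowski sums. Fukuda's (2004) reverse search solves $O(\delta)$ LPs of size $O(\delta)$ per vertex, where $\delta$ is the sum of the maximum vertex degrees of the $k$ summands. For sums of segments in fixed dimension, Sleumer (1998) achieves $O(k)$ time per vertex, and Deza and Pournin (2019) solve up to $k$ LPs per vertex in any dimension. The bounds of Gritzmann and Sturmfels (1993) and of Das and Sarvottamananda (2018) are not output-sensitive. Planar sweeps (Bentley & Ottmann 1979) handle three states efficiently. For four or more states, every output-sensitive bound known to us is at least proportional to $k$ per output vector.

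We remove this factor for every fixed number of states. The proof has two parts. First, the subdivision of the belief space induced by the cross-sum has size $O(Nn^{\lfloor (d-1)/2\rfloor})$, however many sets are summed. Second, this subdivision can be built in time nearly linear in its size and the sizes of the input subdivisions. Both statements cover degenerate inputs, where many sets share the same boundaries. We also show that the dependence on the number of states has the right form, assuming the Strong Exponential Time Hypothesis (SETH).

Section 2 defines the problem, and Section 3 reviews the region-based view of it. Section 4 bounds the size of the subdivision. Section 5 gives the algorithm and the main theorem. Section 6 proves the lower bound, and Section 7 concludes.

## 2 THE CROSS-SUM STEP

Consider a POMDP with states $S$, observations $Z$, transitions $P^a$, observation probabilities $O^a$, rewards $R^a$ and discount $\beta$. Let $\mathcal B$ be the simplex of beliefs over $S$. A *value function* is a function $g(b)=\max_{v\in\mathcal U}v\cdot b$ on $\mathcal B$, where $\mathcal U\subset\mathbb R^S$ is finite. Its unique minimal representation $\mathbb{PR}(\mathcal U)$ consists of the vectors that are strictly best at some belief.

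For an action $a$ and an observation $z$, the update maps each current vector $v$ to

$$v^{a,z}(s)=\frac{R^a(s)}{|Z|}+\beta\sum_{s'}O^a(z|s')P^a(s'|s)\,v(s').$$

Fixing $a$ gives sets $\mathcal V_1,\dots,\mathcal V_k$, one per observation. The task is to compute

$$\mathcal V=\mathbb{PR}(\mathcal V_1\oplus\cdots\oplus\mathcal V_k),$$

where $\oplus$ forms all sums of one vector from each set. We allow arbitrary nonempty sets and write

$$d=|S|,\qquad n=\max_i|\mathcal V_i|,\qquad m=\sum_i|\mathcal V_i|\ge2,\qquad N=|\mathcal V|.$$

Let $f_i$ be the value function of $\mathcal V_i$, so that $\mathcal V$ represents $f=\sum_if_i$. Time counts arithmetic operations and comparisons. Hidden constants depend on $d$.

## 3 REGION-BASED PRUNING

The *witness region* of a vector is the set of beliefs at which it is strictly best in its set. Theorem 2 of Feng and Zilberstein (2004) says that $\sum_iv_i\in\mathcal V$ exactly when the witness regions of the $v_i$ have a common point. Testing intersections incrementally gives their bound of $O(Nm)$ LPs with $O(m)$ constraints. With linear-time LP in fixed dimension (Megiddo 1984), this is $O(Nm^2)$ time.

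We will use the boundaries of the regions as well. Let $g$ have minimal set $\mathcal U$. For a belief $b$, let $\Lambda(b)$ be the set of vectors of $\mathcal U$ that are best at $b$, and let $\operatorname{supp}b=\{s:b(s)>0\}$. The beliefs with given values of $\Lambda$ and $\operatorname{supp}$ form the relative interior of a polytope, called a *face*. The faces form a subdivision $\Sigma(g)$ of $\mathcal B$. Its full-dimensional faces, or *cells*, correspond to the vectors of $\mathcal U$.

This subdivision is the intersection of $\mathcal B$ with the normal fan of $Q=\operatorname{conv}\mathcal U-\mathbb R^S_{\ge0}$. The following facts are standard (Ziegler 1995).

- **(F1)** $F\subseteq F'$ if and only if $\Lambda(F)\supseteq\Lambda(F')$ and $\operatorname{supp}F\subseteq\operatorname{supp}F'$. The affine hull $\operatorname{aff}F$ consists of the points of $\operatorname{aff}\mathcal B$ that vanish outside $\operatorname{supp}F$ and at which all vectors of $\Lambda(F)$ tie.
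- **(F2)** The map $F\mapsto Q_F=\operatorname{conv}\Lambda(F)-\operatorname{cone}\{\mathbf 1_s:s\notin\operatorname{supp}F\}$ is an inclusion-reversing bijection onto the nonempty proper faces of $Q$.
- **(F3)** The relatively open faces for a sum of value functions are the nonempty intersections of relatively open faces, one from each summand.
- **(F4)** Restricting $g$ to a face of $\mathcal B$ gives the subdivision formed by the faces of $\Sigma(g)$ that lie in it.

Let $\Phi(g)$ be the number of chains $F_0\subset\cdots\subset F_j$ of faces of $\Sigma(g)$. To *compute* $\Sigma(g)$ is to list its faces, with $\Lambda$ and $\operatorname{supp}$, and all containments between them. This list has size $O(\Phi(g))$.

A *frame* is a chain of affine subspaces $L_0\subset\cdots\subset L_{d-1}=\operatorname{aff}\mathcal B$ with $\dim L_j=j$. A polytope or subdivision *has* this frame if the $L_j$ are the affine hulls of a chain of its faces.

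## 4 SIZE OF THE SUBDIVISION

A single cell of $\Sigma(f)$ can have facets from all $k$ sets. We show that every frame can nevertheless be charged to a polytope defined by only $d$ sets. In this section we may assume that each $\mathcal V_i$ is minimal.

### 4.1 ORDERING THE CELLS

The first step adapts a minimum-norm compression argument for linear multiclass classifiers (Daniely & Shalev-Shwartz 2014).

**Lemma 1** *The cells of $\Sigma(f)$ can be ordered so that each cell $C$ lies in a polytope $K(C)$ that has at most $dn$ facets and is a union of $C$ and later cells.*

**Proof.** Let $C$ correspond to $\sum_iv_i$. Consider the following constraints on $x\in\mathbb R^S$:

$$x(s)\ge1\quad(s\in S),\qquad (v_i-w)\cdot x\ge1\quad(1\le i\le k,\ w\in\mathcal V_i-\{v_i\}).$$

A large multiple of an interior point of $C$ satisfies them. Let $x_C$ be the solution of least Euclidean norm. It normalizes to an interior point of $C$, so different cells have different $x_C$. Order the cells by increasing $\|x_C\|$, breaking ties arbitrarily.

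By optimality and Carathéodory's theorem, $x_C$ is a nonnegative combination of the normals of at most $d$ tight constraints. Any $x$ satisfying these constraints has $x\cdot x_C\ge\|x_C\|^2$. Hence $\|x\|>\|x_C\|$ unless $x=x_C$.

Let $I$ be the set of indices $i$ occurring in these constraints, and put

$$K(C)=\{b\in\mathcal B: v_i\cdot b=f_i(b)\text{ for all }i\in I\}.$$

This polytope is a union of cells and has at most $d+d(n-1)$ facets. Any other cell $C'$ in it uses the same $v_i$ for $i\in I$. So $x_{C'}$ satisfies the selected constraints, and $C'$ is later than $C$. ∎

### 4.2 COUNTING FRAMES

We detect a frame by an alternating sum, as Varchenko and Gelfand (1987) do for hyperplane arrangements. Fix a frame, and write $L_j=p+\operatorname{span}(u_1,\dots,u_j)$. For a sign vector $\sigma\in\{\pm1\}^{d-1}$ and sufficiently small $\theta>0$, define

$$z_\sigma=p+\sum_j\sigma_j\theta^ju_j,\qquad \partial K=\sum_{\sigma:\,z_\sigma\in K}\sigma_1\cdots\sigma_{d-1}.$$

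**Lemma 2** *Let $K$ be a full-dimensional polytope in $\operatorname{aff}\mathcal B$. No $z_\sigma$ lies on its boundary, and $\partial K\ne0$ if and only if $K$ has the frame.*

**Proof.** Consider a facet inequality $\ell\ge0$ of $K$. If $\ell(p)\ne0$, it holds strictly for all $z_\sigma$ or fails for all. Otherwise let $j$ be the first index such that $\ell$ does not vanish on $L_j$. Then $\ell(z_\sigma)\neq0$, and the inequality prescribes the sign $\sigma_j$. Thus $\{\sigma:z_\sigma\in K\}$ is empty or a subcube, and $\partial K\ne0$ exactly when it is a single point.

Suppose it is the single point $\sigma$. For each $j$, some facet inequality vanishes on $L_{j-1}$ but not on $L_j$, so $K\cap L_{j-1}$ is a face of $K\cap L_j$. The points $p+\sum_{i\le j}\sigma_i\theta^iu_i$ lie in $K$, so these faces are nonempty and distinct. Hence $K$ has the frame.

Conversely, let faces $G_j$ of $K$ span the $L_j$. Every inequality that prescribes $\sigma_j$ selects the side of $L_{j-1}$ in $L_j$ on which $G_j$ lies. At least one such inequality exists, because some facet contains $G_{j-1}$ but not $G_j$. So exactly one $z_\sigma$ lies in $K$. ∎

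**Theorem 1** *For all input sets, $\Phi(f)=O(Nn^{\lfloor (d-1)/2\rfloor})$.*

**Proof.** Take a frame of $\Sigma(f)$, and let $C$ be the last cell that has it. The functional $\partial$ is additive over cells, and it vanishes on all later cells. Thus $\partial K(C)=\partial C\ne0$, and $K(C)$ has the frame.

A $(d-1)$-polytope with at most $dn$ facets has $O(n^{\lfloor (d-1)/2\rfloor})$ frames. This is the Upper Bound Theorem (McMullen 1970), applied after pulling the vertices of the polar polytope. Pulling makes the polar simplicial and does not decrease its number of maximal chains.

So $\Sigma(f)$ has $O(Nn^{\lfloor (d-1)/2\rfloor})$ frames. Each belongs to at most $2^{d-1}$ cells, since each such cell has some $z_\sigma$ in its interior. A frame and a cell determine a maximal chain, and a maximal chain has at most $2^d$ subchains. ∎

For even $d$ the exponent is optimal already when $k=1$, since an envelope of $n$ vectors can have $\Theta(n^{d/2})$ vertices. For hyperplane arrangements, face numbers were bounded in terms of cell counts by Fukuda *et al.* (1991).

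## 5 SWEEP-BASED PRUNING

We construct $\Sigma(f)$ by visiting its vertices in order. Most vertices are predicted by intersecting edges already found, as in the plane sweep and in Seidel's (1986) shelling algorithm for convex hulls.

The difficulty is that a face may be shared by many input sets. Consulting all of them at each vertex would bring back the factor $k$. Instead, we recover the function around a vertex as a *signed* sum of functions already computed. We then analyze this sum recursively, with one state fewer.

### 5.1 TWO IDENTITIES

Order points lexicographically. On any finite set, this order is induced by a linear functional $\xi$. Write $\operatorname{bot}F$ and $\operatorname{top}F$ for the first and last points of a polytope $F$.

For a value function $g$, define its *local function* at $b$ by $g_b(y)=\max_{v\in\Lambda(b)}v\cdot y$. For $y\in\mathcal B$ and small $\theta>0$,

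$$g((1-\theta)b+\theta y)=(1-\theta)g(b)+\theta g_b(y).\tag{1}$$

Hence $g\mapsto g_b$ preserves linear relations among value functions. Write $g_F$ for $g_b$ when $b$ is in the relative interior of $F$, and set

$$J_pg=\sum_{F\in\Sigma(g):\ \operatorname{top}F=p}(-1)^{\dim F}g_F.$$

This is zero unless $p$ is a vertex of $\Sigma(g)$. Grouping an alternating sum by extreme vertices is the idea behind polar decompositions of polytopes (Lawrence 1991; Haase 2005).

We use the additive Euler characteristic $\chi$. It equals $(-1)^j$ on a relatively open $j$-polytope and $1$ on a nonempty closed polytope. Let $G$ be a relatively open convex polyhedron and $H$ a closed halfspace, with $G\cap H$ bounded. Then

$$\chi(G\cap H)=\begin{cases}(-1)^{\dim G}&\text{if }G\subseteq H,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Indeed, in the second case the intersection is either empty or the union of two relatively open pieces of consecutive dimensions.

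**Lemma 3** *If value functions satisfy $g=\sum_j\epsilon_jg_j$ on $\mathcal B$ with $\epsilon_j=\pm1$, then $J_pg=\sum_j\epsilon_jJ_pg_j$ for every $p$.*

**Proof.** Let $\Sigma^*$ be the common refinement of all their subdivisions, and let $\xi$ order its vertices. Let $h$ be any one of the functions and $E$ a face of $\Sigma(h)$. The relative interior of $E$ is partitioned into relatively open faces $F$ of $\Sigma^*$. Apply (2) with $H=\{\xi\le t\}$, and compare the jumps as $t$ passes $\xi(p)$. This gives

$$(-1)^{\dim E}\,[\operatorname{top}E=p]=\sum_F(-1)^{\dim F}\,[\operatorname{top}F=p].$$

Multiply by $h_E$ and sum over $E$. We obtain

$$J_ph=\sum_{F\in\Sigma^*:\ \operatorname{top}F=p}(-1)^{\dim F}h_{b_F},$$

where $b_F$ is a fixed relative interior point of $F$. The right side is linear in $h$ by (1). ∎

The second identity breaks a local function into pieces of constant size. An *atom* is plus or minus a value function given by at most $d$ vectors. The *star* of a face $F$ is the set of faces containing $F$.

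**Lemma 4** *From the star of $F$ in $\Sigma(g)$, one can write $g_F$ as a sum of at most $c$ atoms in time $O(c\log 2c)$, where $c$ is the number of chains in the star. The same holds for $g$ itself, with $\Sigma(g)$ in place of the star.*

**Proof.** By (F2), the bounded faces of $Q_F$ are the $Q_E$ with $E\supseteq F$ and $\operatorname{supp}E=S$. Let $\lambda(E)$ be the lexicographically first vector of $\Lambda(E)$. Let $\mathcal T$ consist of the distinct sets $\{\lambda(E):E\in\gamma\}$, where $\gamma$ ranges over nonempty chains of such faces. These are the vertex sets of the simplices in the pulling triangulation of the bounded faces (Stanley 1980).

Partition $Q_F$ into these relatively open simplices and its relatively open unbounded faces. For a strictly positive belief $b$, the halfspace $H=\{x:x\cdot b\ge t\}$ meets $Q_F$ in a compact set and contains no unbounded face. By (2),

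$$[\,g_F(b)\ge t\,]=\sum_{\tau\in\mathcal T}(-1)^{|\tau|-1}\Big[\min_{v\in\tau}v\cdot b\ge t\Big].$$

For very negative $t$, this says that the coefficients sum to $1$. Integrating over $t$ therefore gives

$$g_F(b)=\sum_{\tau\in\mathcal T}(-1)^{|\tau|}\max_{v\in\tau}(-v)\cdot b.$$

The identity extends to $\mathcal B$ by continuity, and sorting the sets gives the time bound. For $g$ itself, replace $Q_F$ by $Q$. ∎

### 5.2 THE ALGORITHM

After preprocessing, the algorithm never sees the individual functions $f_i$. It receives a *description* of them, consisting of two lists:

- **(D1)** a list $\mathcal A$ of atoms whose sum is $f$ on $\mathcal B$;
- **(D2)** a list $\mathcal H$ of frames that includes every frame of every $\Sigma(f_i)$.

The list $\mathcal H$ may contain other frames too. In recursive calls, atoms keep the size bound given by the original number of states.

An edge of $\Sigma(f)$ is *descending* at its top and *ascending* at its bottom. It is *active* after its bottom has been visited and until its top is visited. Active edges are stored in a dictionary indexed by their lines. A priority queue holds pairs (point, line), ordered by point. It ignores points that are not later than the current point, which is initially $\operatorname{bot}\mathcal B$.

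Table 1 gives the algorithm. The next two subsections specify and justify its steps.

**Table 1: Computing $\Sigma(f)$ from a description.**

```
procedure SWEEP(S, A, H)
1.  if |S| = 1, add up the atoms and return the single cell
2.  for each atom and each vertex p of its subdivision
3.      file the terms of J_p(atom) under p
4.  for each frame (L0, L1, ...) in H
5.      file it under L0, and queue (L0, L1)
6.  VISIT(bot B)
7.  while the queue is not empty
8.      remove all pairs (q, L) with the earliest point q
9.      E ← the active edges on these lines L
10.     if q and E pass the test of Lemma 6, VISIT(q)
11. return the recorded faces

procedure VISIT(p)
12. deactivate the edges descending at p; find the faces with top p
13. build a list A_p of atoms with sum f_p
14. for each s in supp p
15.     Σ_s ← SWEEP(S − {s}, A_p restricted to S − {s}, H_{p,s})
16. assemble the star of p from the Σ_s, and record it
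17. for each edge e ascending at p
18.     activate e
19.     for each 2-face containing e and another active edge e'
20.         if aff e and aff e' meet in a point q
21.             queue (q, aff e) and (q, aff e')
```

Lines 2–3 take constant time per atom. By Lemma 3, the terms filed under $p$ are atoms whose sum is $J_pf$.

### 5.3 FINDING THE VERTICES

We need one elementary observation.

**(F5)** Suppose a polytope $E$ is a union of faces of a subdivision and contains a vertex $p\ne\operatorname{bot}E$ of that subdivision. Then $E$ contains an edge descending at $p$.

To see this, follow the segment from $p$ toward $\operatorname{bot}E$. It starts in a face inside $E$ whose bottom is not $p$, and that face has a descending edge at $p$. In particular, every vertex except $\operatorname{bot}\mathcal B$ has a descending edge.

**Lemma 5** *Let $p\ne\operatorname{bot}\mathcal B$ be a vertex of $\Sigma(f)$. Once all earlier vertices have been visited, $(p,\operatorname{aff}e)$ has been queued for every edge $e$ descending at $p$.*

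**Proof.** Suppose first that $e$ is the only descending edge. Let $E_i$ be the face of $\Sigma(f_i)$ with $p$ in its relative interior. By (F3), $\bigcap_iE_i=\{p\}$. If no $E_i$ were a point, (F5) would put $e$ in every $E_i$, which is impossible.

So $p$ is a vertex of some $\Sigma(f_i)$. That subdivision has an edge descending at $p$, and this edge contains $e$ by (F5). By (D2), line 5 queued $(p,\operatorname{aff}e)$.

Now suppose there are at least two descending edges. Let $\xi$ order the vertices of $\Sigma(f)$. Cut the tangent cones at $p$ of the faces in its star with the hyperplane $\xi=\xi(p)-1$. The result is a polyhedral complex with convex support, whose vertices correspond to the descending edges.

Let $x$ correspond to $e$, and let $x'$ be another vertex. The segment from $x$ to $x'$ starts in some polyhedron $Y$ of the complex. If $Y$ had no bounded edge at $x$, it would be a cone with apex $x$. It would then contain $x'$, necessarily as a second vertex, which is impossible.

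So there is a bounded edge at $x$. It comes from a 2-face containing $e$ and another descending edge. When the later of these two was activated, line 21 queued the required pair. ∎

Thus no vertex is skipped. When $q$ leaves the queue, the active edges are those with $\operatorname{bot}e<q\le\operatorname{top}e$. At most one lies on any line, and an active edge whose line contains $q$ itself contains $q$.

Let $\mathcal E$ be the set found in line 9. If $q$ is a vertex, $\mathcal E$ consists of all its descending edges. Otherwise $\mathcal E$ is empty, or is a single edge with $q$ in its relative interior. These cases can be distinguished without examining any star.

**Lemma 6** *The point $q$ is a vertex of $\Sigma(f)$ if and only if one of the following holds:*

1. *$|\mathcal E|\ge2$;*
2. *$\mathcal E=\{e\}$, and the point $y=\operatorname{top}(\mathcal B\cap\operatorname{aff}e)$ satisfies $y=q$ or $J_qf(y)>0$.*

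**Proof.** Only the case $\mathcal E=\{e\}$ with $y\ne q$ needs an argument. If $q$ is not a vertex, then $J_qf=0$.

If $q$ is a vertex, the only faces with top $q$ are $\{q\}$ and $e$, so $J_qf=f_q-f_e$. Since $q$ is interior to the segment $\mathcal B\cap\operatorname{aff}e$, it has the same support as $e$. Hence there is a vector $v\in\Lambda(q)-\Lambda(e)$. For each $v'\in\Lambda(e)$, the function $(v-v')\cdot b$ is negative inside $e$ and zero at $q$. It is therefore positive at $y$, and $f_q(y)>f_e(y)$. ∎

### 5.4 VISITING A VERTEX

**Faces that end at $p$.** For each recorded face, keep a count of its active edges. A face $F$ of positive dimension has top $p$ exactly when its count drops to zero in line 12.

Indeed, if $\operatorname{top}F=p$, all its active edges end at $p$. Suppose instead that $F$ contains an edge descending at $p$ and $\operatorname{top}F>p$. Then $\dim F\ge2$, so its graph is 2-connected. A path from $\operatorname{bot}F$ to $\operatorname{top}F$ that avoids $p$ contains an edge that is still active.

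**The local function.** The definition of $J_p$ gives

$$f_p=J_pf-\sum_{\operatorname{top}F=p,\ \dim F\ge1}(-1)^{\dim F}f_F.\tag{3}$$

The atoms of $J_pf$ are filed under $p$. The star of each $F$ in the sum was recorded when $\operatorname{bot}F$ was visited, so Lemma 4 expands $f_F$ into atoms. Together these form $\mathcal A_p$.

**The smaller problems.** For $T\subseteq S$, let $\mathcal B_T$ be the simplex of beliefs supported in $T$. The call for $s\in\operatorname{supp}p$ concerns the functions $(f_i)_p$ restricted to $\mathcal B_{S-\{s\}}$. Their sum is the restriction of $f_p$, so (D1) holds.

To relate their faces to the original ones, let $g$ be $f$ or any $f_i$. Let $X$ be a face of $\Sigma(g_p)$ in $\mathcal B_{S-\{s\}}$, and let $x$ be a relative interior point of $X$. For small $\theta>0$, let $F(X)$ be the face of $\Sigma(g)$ with $(1-\theta)p+\theta x$ in its relative interior. Then

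$$\Lambda(F(X))=\Lambda(X),\qquad \operatorname{supp}F(X)=\operatorname{supp}X\cup\operatorname{supp}p,$$

where $\Lambda(X)$ is taken in $\Sigma(g_p)$. By (F1), the map $X\mapsto F(X)$ preserves containment, and

$$\operatorname{aff}X=\operatorname{aff}F(X)\cap\operatorname{aff}\mathcal B_{\operatorname{supp}X}.\tag{4}$$

Let $\mathcal H_p$ consist of the frames filed under $p$, together with the frames of $\Sigma(f)$ that start with $p$ and a descending edge. The latter are known from the stars of those edges.

For each frame in $\mathcal H_p$, form the subspaces $L\cap\operatorname{aff}\mathcal B_T$, with $L$ in that frame and $T\subseteq S-\{s\}$. Put into $\mathcal H_{p,s}$ every frame of $\mathcal B_{S-\{s\}}$ composed of these subspaces. This produces $O(1)$ frames for each member of $\mathcal H_p$.

**Lemma 7** *The list $\mathcal H_{p,s}$ satisfies (D2) for the recursive call.*

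**Proof.** By (F4) and (4), it suffices to prove the following. For each chain $E_0\subset\cdots\subset E_j$ of faces of $\Sigma(f_i)$ containing $p$, a single frame of $\mathcal H_p$ includes all the $\operatorname{aff}E_t$. We may extend the chain so that $p$ is in the relative interior of $E_0$.

If $E_0=\{p\}$, the claim follows from (D2) for $\mathcal H$. Otherwise (F5) gives an edge $e\subseteq E_0$ of $\Sigma(f)$ descending at $p$. Each $E_t$ is subdivided by $\Sigma(f)$. We can therefore successively choose faces $e\subseteq F_0\subset\cdots\subset F_j$ of $\Sigma(f)$ with $F_t\subseteq E_t$ and $\dim F_t=\dim E_t$. Extend these to a maximal chain through $p$ and $e$. Its frame is in $\mathcal H_p$. ∎

**Assembling the star.** By (F4), the returned subdivisions $\Sigma_s$ are subcomplexes of $\Sigma(f_p)$. We identify their common faces by their vertex lists.

**Lemma 8** *Every face of $\Sigma(f)$ properly containing $p$ is $F(X)$ for some returned face $X$. If $F(X)\subseteq F'$, then $F'=F(X')$ for some returned face $X'\supseteq X$. If $F'$ is a cell, $X'$ can be chosen to be a cell of some $\Sigma_s$.*

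**Proof.** For a belief $z\ne p$, the ray from $p$ through $z$ leaves $\mathcal B$ at

$$x(z)=p+\frac{z-p}{\max_{s\in\operatorname{supp}p}\,(1-z(s)/p(s))}.$$

This point depends continuously on $z$, and it lies in $\mathcal B_{S-\{s\}}$ for some $s\in\operatorname{supp}p$. If $z$ is in the relative interior of a face $F\ni p$, then $F=F(X)$ for the face $X$ with $x(z)$ in its relative interior. This proves the first claim.

For the second, take $z=(1-\theta)p+\theta x$ with $x$ in the relative interior of $X$ and $\theta$ small. Approach $z$ by relative interior points of $F'$. Infinitely many of their exit points lie in the relative interior of a single returned face $X'$. Then $F(X')=F'$ and $x\in X'$, so $X\subseteq X'$. If $F'$ is a cell, choose the approaching points generically, so that $\dim X'=d-2$. ∎

Each cell of $\Sigma_s$ comes with the restriction of a vector $v\in\Lambda(p)$. Since $p(s)>0$, the missing coordinate is determined by $v\cdot p=f_p(p)$, and the right side is evaluated from $\mathcal A_p$.

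By Lemma 8, $\Lambda(F(X))$ consists of the recovered vectors of all returned cells containing $X$. We group the faces $X$ by the pair $(\Lambda(F(X)),\operatorname{supp}F(X))$ and transfer their containments to the groups. Finally we add $\{p\}$, for which $\Lambda(p)$ is the set of all recovered vectors. This is the star of $p$.

### 5.5 ANALYSIS

**Theorem 2** *Given a description $(\mathcal A,\mathcal H)$, SWEEP computes $\Sigma(f)$ in time $O(M\log 2M)$, where $M=|\mathcal A|+|\mathcal H|+\Phi(f)$.*

**Proof.** Correctness follows from Sections 5.3 and 5.4, by induction on the number of states and then on the order of the vertices. We bound the time by induction on the number of states. The case of one state is immediate.

Each face has one top, so the stars expanded in (3) contain $O(\Phi(f))$ chains in total. Hence

$$\sum_p|\mathcal A_p|=O(|\mathcal A|+\Phi(f)),\qquad \sum_{p,s}|\mathcal H_{p,s}|=O(|\mathcal H|+\Phi(f)).$$

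A returned face $X$ is determined by $F(X)$ and $\operatorname{supp}X$. Thus the number of chains in $\Sigma_s$ is at most a constant times the number of chains of $\Sigma(f)$ that start at $p$. The parameters $M$ of all recursive calls therefore sum to $O(M)$, and these calls take $O(M\log2M)$ time together.

It remains to count the work in the call itself.

- There are $O(\Phi(f))$ counter updates and $O(|\mathcal H|+\Phi(f))$ queue operations. Here we use that a 2-face has at most two active edges at a time.
- A point leaves the queue only once. Its vertex test reads only the atoms filed under it.
- Assembly sorts and looks up lists of vertices and vectors. Their total length is $O(\Phi(f))$, because the entries correspond to containments between faces.

With balanced search trees, all this takes $O(M\log2M)$ time. ∎

Combining the two theorems gives the main result.

**Theorem 3** *For every fixed number $d$ of states and arbitrary input sets, $\mathbb{PR}(\mathcal V_1\oplus\cdots\oplus\mathcal V_k)$ can be computed deterministically in time*

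$$O\big((m+N)\,n^{\lfloor (d-1)/2\rfloor}\log m\big).$$

**Proof.** Put $n_i=|\mathcal V_i|$. The subdivision $\Sigma(f_i)$ is read off from the epigraph of $f_i$, an intersection of $n_i+d$ halfspaces in dimension $d$. Chazelle's (1993) convex hull algorithm takes $O(n_i\log n_i+n_i^{\lfloor d/2\rfloor})$ time. Degenerate inputs are handled by the usual symbolic perturbation and merging of faces, at the cost of at most a logarithmic factor.

By the Upper Bound Theorem,

$$\sum_i\Phi(f_i)=O\Big(\sum_in_i^{\lfloor d/2\rfloor}\Big)=O\big(mn^{\lfloor (d-1)/2\rfloor}\big).$$

Listing the frames of each $\Sigma(f_i)$ and applying Lemma 4 gives a description of this size. Now apply Theorem 2, using Theorem 1 to bound $\Phi(f)$. The hyperplanes on which two vectors of one set tie cut $\mathcal B$ into $m^{O(d)}$ pieces, so $\log2M=O(\log m)$. The vectors of the computed cells form $\mathcal V$. ∎

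The numbers stay small. Every vector in the sweep is, up to sign, a restriction of an input vector or of a sum of one vector per set. Every point and subspace is defined by ties between input vectors and by zero coordinates. Thus $B$-bit integer inputs lead to numbers of $O(B+\log m)$ bits.

Each output vector comes with its cell, and hence with a witness belief. Its $k$ summands are not listed, but can be recovered from the witness in $O(m)$ time.

Theorem 3 also lists the vertices of any Minkowski sum of $k$ polytopes in $\mathbb R^d$, with $N$ now the number of vertices. It suffices to run it for each of the $2^d$ choices of coordinate signs. For summands of bounded size the time is $O((k+N)\log k)$, within a logarithmic factor of reading the input and writing the output.

## 6 A LOWER BOUND

We now show that the factor $n^{O(d)}$ cannot be replaced by $n^{o(d)}$. SETH states that for every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$ (Impagliazzo & Paturi 2001). Our reduction uses the split-and-list technique of Williams (2005).

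**Theorem 4** *Assume SETH. For every $0<\varepsilon\le1$ and integer $r\ge1$, there is a $c>0$ with the following property. For no fixed $d\ge1/c$ can a deterministic algorithm prune all rational cross-sums on $d$ states in time*

$$O\big(n^{cd}\,(Nk^{1-\varepsilon}+k^r)\big)$$

*times a polynomial in the bit length of the entries.*

**Proof.** Take $w\ge2$ from SETH with $\delta=\varepsilon/(3(r+1))$. Set $c=\varepsilon/(12w(r+1))$, and suppose such an algorithm exists for some $d\ge1/c$. Let $t=\lfloor(d-1)/(2(r+1))\rfloor$, so that $(r+1)t\ge d/3$.

Given a $w$-CNF formula on $\nu$ variables, split the variables into $r+1$ groups of $t$ equal blocks, padding if necessary. Number the assignments of a block $0,\dots,q-1$. Then $q=O(2^{3\nu/d})$.

Identify $\mathcal B$ with a simplex in $\mathbb R^{d-1}$ whose interior contains $[0,q^2]^{d-1}$ and whose corners have integer coordinates of size $O(q^2)$. An affine function is represented by the vector of its values at the corners. Give block $j$ two coordinates $x_j,y_j$, and define

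$$\pi_{j,\alpha}=y_j-2\alpha x_j+\alpha^2\qquad(0\le\alpha<q).$$

At $(x_j,y_j)=(\alpha',\alpha'^2)$, this equals $(\alpha-\alpha')^2$.

Let $\mathcal W$ contain the following functions, and let $h$ be their maximum:

1. the function $0$, and all functions $-2t\,\pi_{j,\alpha}$;
2. all functions $1-\pi_{j,\alpha}-\pi_{j,\alpha'}$ with $\alpha\ne\alpha'$;
3. the function $1-\sum_{j\in I}\pi_{j,\alpha_j}$, whenever $I$ is the set of blocks met by a clause and $(\alpha_j)_{j\in I}$ falsifies that clause.

Put $\eta=1/(2w+r+2)$. For each assignment $a=(a_j)$ to the blocks of one group, define

$$u_a=\eta-\sum_j\pi_{j,a_j},\qquad \mathcal V_a=\mathcal W\cup\{u_a\},\qquad U_a=\{u_a>h\}.$$

This instance has $k=\Theta(2^{\nu/(r+1)})$ sets of size $n\le\operatorname{poly}(\nu)\,q^w$, with entries of $O(\nu)$ bits.

Consider a point of $U_a$, and let $\mu$ be the largest of $0$ and all the values $-\pi_{j,\alpha}$ there. Then

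$$2t\mu\le h<u_a\le\eta+t\mu,$$

so $t\mu<\eta$ and $h<2\eta$. Since $u_a>0$, also $\pi_{j,a_j}<2\eta$ for every block $j$ of the group.

It follows that the regions $U_a$ of one group are pairwise disjoint. At a common point, a function of type 2 would give $h>1-4\eta\ge2\eta$. Likewise, if $r+1$ regions meet, their assignments together satisfy the formula. Otherwise a function of type 3 would give $h>1-2w\eta\ge2\eta$.

Conversely, take a satisfying assignment $(a_j)$ and a belief with $(x_j,y_j)=(a_j,a_j^2)$ for all $j$. There $h=0$, and all $r+1$ corresponding functions $u_a$ equal $\eta$. So their regions have a common open subset.

Each output vector is best at a generic belief. It is determined by the best member of $\mathcal W$ there and by the regions $U_a$ containing that belief. If there are $\ell$ such regions, every entry of the vector has fractional part $\ell\eta$, because the members of $\mathcal W$ are integral. Hence the formula is satisfiable exactly when some output vector has entries with fractional part $(r+1)\eta$. If it is unsatisfiable, then $N\le n(k+1)^r$.

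Run the supposed algorithm for the time it would need with this bound on $N$. If it has not halted, the formula is satisfiable. Otherwise inspect its output. The total time, including the construction, is at most

$$\operatorname{poly}(\nu)\,n^{cd+1}k^{r+1-\varepsilon}\le\operatorname{poly}(\nu)\,2^{6wc\nu}\,2^{(1-\varepsilon/(r+1))\nu}=\operatorname{poly}(\nu)\,2^{(1-3\delta/2)\nu}.$$

This contradicts the choice of $w$. ∎

## 7 CONCLUSIONS

For any fixed number of states, the cost of pruning a cross-sum depends only logarithmically on the number of observations, per input or output vector. With four states, the bound falls from $O(Nm^2)$ to $O((m+N)n\log m)$. With five or six, it becomes $O((m+N)n^2\log m)$. With more states it is an improvement once the number of observations is large relative to the set sizes. Interleaving the sweep with the algorithm of Feng and Zilberstein always achieves the smaller of the two bounds.

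Under SETH, a factor $n^{\Omega(d)}$ is the price of any polynomial improvement over cost $k$ per vector. The best constant in that exponent remains open. Our results are analytical, and we have not implemented the sweep. They also leave open the cost of the final maximization over actions.
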